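# Spatial Standard Errors with Distance Shells

Claude

*Autonomous unpublished manuscript*

## Abstract

When treatment effects vary with fixed covariates, spatial standard errors are regarded as conservative provided that the kernel weights are positive semidefinite (PSD). I ask whether suitable kernels exist when pairs of units are grouped into distance shells, as in Xu's analysis of difference-in-differences with interference. With unevenly placed units, no sequence of shell kernels is both PSD and consistent, even on a line. On a $d$-dimensional grid with shells $K$ steps wide, such a sequence exists if and only if $(d-1)K\le2$. I find the optimal order of the bias below this threshold, and its exact constant at and above it. Finally, I construct planar populations that satisfy Xu's assumptions and in which effect heterogeneity cancels the spatial correlation in every shell. Their confidence intervals have arbitrarily low coverage for all bounded kernels and admissible bandwidths, including data-dependent ones.

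## 1 Introduction

Evaluations of place-based policies often observe a whole population and condition on its covariates. The scores of an estimator then have different means at different locations. With independent units this does no harm, because the usual standard errors count the variation in means as noise and become too large (Abadie, Imbens and Zheng, 2014).

Xu (2023) extends this reasoning to doubly robust difference-in-differences (DID) estimators under interference. Her spatial heteroskedasticity and autocorrelation consistent (SHAC) estimator gives one weight to all pairs whose distance lies in the shell $[s,s+1)$. Her Theorem 4.3 shows that it estimates the true variance plus a term $V_E$ due to heterogeneity, provided that the weights approach one. Her Remark 4 concludes that it is conservative when the weight matrix is PSD. Whether a kernel can meet both requirements is left open.

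This paper gives three answers.

First, with unevenly placed units the two requirements are incompatible in every dimension and for every norm (Proposition 3.1).

Second, on a regular grid there is a sharp threshold (Theorem 3.2). Join each unit of $\mathbb Z^d$ to its $K$-neighborhood and define shells by path distance. The requirements are compatible exactly when $(d-1)K\le2$. In the plane, with bandwidth $b$, the smallest fraction of the covariance between neighbors that a PSD kernel must omit is of order $1/b$ for $K=1$ and $1/\log b$ for $K=2$. For $K=3$ it exceeds 65 percent at every bandwidth.

Third, giving up the PSD property does not help (Theorem 4.2). Already in the plane, bounded effect heterogeneity can make every nonzero shell of the empirical covariogram vanish asymptotically. All kernels then return the heteroskedasticity-robust variance, which can be an arbitrarily small fraction of the truth.

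These are worst-case results. They do not contradict Xu's limit theorems or affect the clustered standard errors in her application. They show that a general guarantee of conservativeness requires weights that depend on more than the shell. Proofs are in Appendix A. Appendix B treats Euclidean distance, and Appendix C lists remedies.

**Related Literature:** Kojevnikov, Marmer and Song (2021) and Kojevnikov (2021) observe that network HAC estimators need not be PSD. Yap (2026) shows that a quadratic variance estimator is conservative for unrestricted means only if its weight matrix is PSD. He and Gao and Ding (2025) repair a given matrix by truncating its eigenvalues. These papers do not determine when some kernel makes the repair unnecessary.

For exact distances, Misiewicz (1989) shows that no nonconstant continuous function of the maximum norm is positive definite on $\mathbb R^d$, $d\ge3$. Koldobsky (1999) shows that, for $0<p<d$, the distribution $\|x\|_\infty^{-p}$ is positive definite exactly when $p\ge d-3$. The case $K=1$ below is a lattice counterpart of his exponent. Neither result gives an obstruction on the line or in the plane, where the obstructions found here come from grouping distances.

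My analytic tools are the classical product formula for Dirichlet kernels and the theory of typically real functions (Rogosinski, 1932; Robertson, 1935). The rotationally symmetric case of that theory is studied by Koczan and Zaprawa (1998). I prove the versions I need and do not claim them as new.

## 2 Setup

### 2.1 Environment

The population is a finite set $D_M\subset\mathbb R^d$ of size $N=|D_M|$, with distance $\rho(i,j)=\|i-j\|_\infty$. I consider two ways of assigning a shell index $s(i,j)$ to a pair.

* **Integer shells:** $s(i,j)=\lfloor\rho(i,j)\rfloor$, and distinct units are at least $\rho_0>1$ apart. This is Xu's setting.
* **$K$-shells:** $D_M\subset\mathbb Z^d$ and $s(i,j)=\lceil\rho(i,j)/K\rceil$ for an integer $K\ge1$. This is path distance in the graph on $\mathbb Z^d$ that joins units within distance $K$.

For real variables $X=(X_i)$, define the shell sums
$$\Gamma_s(X)=\frac1N\sum_{i,j:\,s(i,j)=s}X_iX_j .$$

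Let $\hat\tau$ be Xu's GMM estimator of a direct effect $\tau$. Write $\psi_i$ for its influence values and $\hat\psi_i$ for their plug-in estimates. Expectations are conditional on the covariates. The target variance is $V_M=N^{-1}\mathrm{Var}(\sum_i\psi_i)$, and the SHAC estimator is
$$\hat V=\sum_{s=0}^b\omega(s)\Gamma_s(\hat\psi).$$

A *kernel with bandwidth $b$* is any real sequence with $\omega(0)=1$ and $\omega(s)=0$ for $s>b$. Its shape may change with $M$.

### 2.2 Quantities of Interest

With $\mu_i=E\psi_i$,
$$E\sum_s\omega(s)\Gamma_s(\psi)=V_M-\frac1N\sum_{i,j}\big[1-\omega(s(i,j))\big]\mathrm{Cov}(\psi_i,\psi_j)+V_E,\tag{1}$$
where $V_E=N^{-1}\sum_{i,j}\omega(s(i,j))\mu_i\mu_j$.

**Definition 2.1.** A kernel is *PSD on $D$* if the matrix $[\omega(s(i,j))]$ is PSD on every finite subset of $D$. A sequence of kernels is *consistent* if $\omega_M(s)\to1$ for each $s$.

The first property says that $V_E\ge0$ for every pattern of means. The second removes the middle term of (1) when dependence has a finite but unknown range. Xu's Assumption 9(ii) requires it at each distance where her dependence coefficients stay away from zero.

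For $K$-shells, let
$$\beta_{d,K}(b)=\inf\{1-\omega(1):\ \omega\text{ has bandwidth }b\text{ and is PSD on }\mathbb Z^d\}.$$
If only neighbors are correlated, this is the smallest fraction of the spatial covariance that a PSD kernel can omit.

## 3 Existence of Kernels

### 3.1 Unevenly Placed Units

**Proposition 3.1.** *There are a set $D\subset\mathbb R$ with gaps $3/2$ and $5/2$, and an exponentially decaying sequence $(g_s)$, such that every integer-shell kernel that is PSD on $D$ satisfies*
$$\sum_{s\ge1}|g_s|\,|1-\omega(s)|\ge\frac14 .$$
*No consistent sequence of kernels is PSD on $D$.*

Every normed space contains a line, so the conclusion holds for every dimension and norm.

### 3.2 Regular Grids

Define
$$F_*(z)=\left(\frac{1+z}{(1-z)^2}\right)^{1/K}=\sum_{t\ge0}c_t^*z^t,\qquad \lambda_t=\frac{c_t^*}{(2Kt+1)^{d-1}},\qquad \delta=d-1-\frac2K .$$

**Theorem 3.2.** *For $K$-shells, a consistent sequence of kernels that are PSD on $\mathbb Z^d$ exists if and only if $(d-1)K\le2$. More precisely, as $b\to\infty$:*

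*(i) If $(d-1)K<2$, then $\beta_{d,K}(b)\asymp b^{\delta}$.*

*(ii) In the two critical cases, $\beta_{2,2}(b)\sim2\sqrt2/\log b$ and $\beta_{3,1}(b)\sim2/\log b$.*

*(iii) If $(d-1)K>2$, then $\beta_{d,K}(b)$ decreases to $1/\Lambda_{d,K}>0$, where*
$$\Lambda_{d,K}=\sum_{t\ge0}\lambda_t=\frac{1}{(d-2)!\,K^{d-1}}\int_0^\infty\left(\frac{\cosh y}{2\sinh^2y}\right)^{1/K}y^{d-2}\,dy .$$
*In this case every PSD kernel, whatever its bandwidth, satisfies*
$$|\omega(s)|\le C_{d,K}\,s^{-\delta}\log(s+1),\qquad s\ge1.\tag{2}$$

*The nonincreasing kernels in (A.4) attain the rates and constants in (i)–(iii). They are consistent in cases (i) and (ii).*

**Remark 1.** Above the threshold, (2) says that a PSD kernel has a bounded effective range, however large its nominal bandwidth. Multiplying the estimator by a fixed constant therefore cannot make up for all the omitted covariance.

## 4 Asymptotic Properties of the Variance Estimator

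**Condition 1.** The $\psi_i$ are uniformly bounded, and groups of them separated by more than a fixed distance are independent. In addition, $\max_i|\hat\psi_i-\psi_i|=O_p(N^{-1/2})$, $b\to\infty$ and $b^{2d}=o(N)$.

The restriction $b^{2d}=o(N)$ is the one in Xu's Assumption 9.

**Lemma 4.1.** *Under Condition 1,*
$$\sum_{s=0}^b\big|\Gamma_s(\hat\psi)-E\Gamma_s(\psi)\big|\overset{p}{\to}0 .$$

If $(d-1)K\le2$, this lemma and (1) show that the kernels in (A.4) give $\hat V=V_M+V_E+o_p(1)$ with $V_E\ge0$. They are therefore asymptotically conservative. The next theorem covers all remaining grids, as well as Xu's setting with $d\ge2$.

**Theorem 4.2.** *Consider either (a) integer shells with $d\ge2$, or (b) $K$-shells with $(d-1)K>2$. Fix $\varepsilon>0$ and integer sequences $b_M\to\infty$ and $N_M$ with $b_M^{2d}=o(N_M)$. There are constants $0<v<\varepsilon V$ and DID populations with $|D_M|/N_M\to1$ for which the following hold.*

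*(i) The data are uniformly bounded, treatments are independent, dependence has a fixed finite range, and both working models are correct. In case (a), Assumptions 1–8 and A.1 of Xu (2023) hold.*

*(ii) $\sqrt N(\hat\tau-\tau)\overset{d}{\to}\mathcal N(0,V)$.*

*(iii) $\Gamma_0(\hat\psi)\overset{p}{\to}v$ and $\sum_{s=1}^{b_M}|\Gamma_s(\hat\psi)|\overset{p}{\to}0$.*

*Consequently, $\hat V\overset{p}{\to}v$ for every sequence of kernels, possibly data-dependent, with bandwidth at most $b_M$ and $\max_s|\omega(s)|=O_p(1)$. The limiting coverage of the nominal 95 percent interval is below $2\Phi(1.96\sqrt\varepsilon)-1$.*

**Remark 2.** One sequence of populations defeats all these kernels simultaneously. Reporting the largest standard error over bandwidths does not help. A check of sensitivity to the bandwidth finds that the standard error is stable.

**Remark 3.** The populations are unions of separated regions in which the treatment effect varies in stripes. The exposure mapping is constant, so the failure occurs in the simplest case of the model and involves no misspecified spillovers.

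## 5 Numerical Illustration

In the plane, the substitution $x=\tanh^2y$ turns the constant in Theorem 3.2(iii) into a beta function:
$$\Lambda_{2,K}=\frac{2^{-1/K}}{2K}\,B\!\left(\frac12-\frac1K,\ \frac1{2K}\right),\qquad K\ge3 .$$

**Table 1: Smallest omitted fraction of neighbor covariance in the plane**

| $K$ | Neighbors per unit | $\beta_{2,K}(b)$ as $b\to\infty$ |
|---|---|---|
| 1 | 8 | of order $1/b$ |
| 2 | 24 | $\sim2\sqrt2/\log b$ |
| 3 | 48 | decreases to $0.654$ |
| 4 | 80 | decreases to $0.826$ |
| 5 | 120 | decreases to $0.895$ |

## 6 Conclusion

Grouping distances into shells can make it impossible for a kernel to be both PSD and consistent. This happens for unevenly placed units in any dimension, and on grids exactly when $(d-1)K>2$. On those grids, and for unevenly placed units with $d\ge2$, the resulting loss of coverage can be almost total. The threshold for other graphs, and a version of Theorem 4.2 for general norms, remain open.

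## References

Abadie, A., Imbens, G. W. and Zheng, F. (2014). Inference for misspecified models with fixed regressors. *Journal of the American Statistical Association* 109, 1601–1614.

Baldi, P. and Rinott, Y. (1989). On normal approximations of distributions in terms of dependency graphs. *Annals of Probability* 17, 1646–1650.

Berens, H. and Xu, Y. (1997). $\ell$-1 summability of multiple Fourier integrals and positivity. *Mathematical Proceedings of the Cambridge Philosophical Society* 122, 149–172.

Conley, T. G. (1999). GMM estimation with cross sectional dependence. *Journal of Econometrics* 92, 1–45.

Gao, M. and Ding, P. (2025). Causal inference in network experiments: regression-based analysis and design-based properties. *Journal of Econometrics*.

Koczan, L. and Zaprawa, P. (1998). On typically real functions with $n$-fold symmetry. *Annales Universitatis Mariae Curie-Skłodowska, Sectio A* 52.

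Kojevnikov, D. (2021). The bootstrap for network dependent processes. arXiv:2101.12312.

Kojevnikov, D., Marmer, V. and Song, K. (2021). Limit theorems for network dependent random variables. *Journal of Econometrics* 222, 882–908.

Koldobsky, A. (1999). Positive definite distributions and subspaces of $L_{-p}$ with applications to stable processes. *Canadian Mathematical Bulletin* 42, 344–353.

Matérn, B. (1960). *Spatial Variation*. Meddelanden från Statens Skogsforskningsinstitut 49(5).

Misiewicz, J. (1989). Positive definite norm dependent functions on $\ell^\infty$. *Statistics and Probability Letters* 8, 255–260.

Robertson, M. S. (1935). On the coefficients of a typically-real function. *Bulletin of the American Mathematical Society* 41, 565–572.

Rogosinski, W. (1932). Über positive harmonische Entwicklungen und typisch-reelle Potenzreihen. *Mathematische Zeitschrift* 35, 93–121.

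Xu, R. (2023). Difference-in-differences with interference. arXiv:2306.12003.

Yap, L. (2026). Variance estimation with dependence and heterogeneous means. arXiv:2603.11497.

## Appendix A: Proofs

Constants $C$ may change from line to line. They never depend on $M$ or on the kernel.

### Proof of Proposition 3.1

Let $x_0=0$, and let the gaps $x_{k+1}-x_k$ be independent and uniform on $\{3/2,5/2\}$. Give $x_k$ the weight $(-1)^k=(-1)^{2x_k}$. Let $r_j$ be the probability that $j/2$ is one of the points. Then
$$R(z)=\sum_{j\ge0}r_jz^j=\frac1{1-(z^3+z^5)/2}.$$

A pole in the closed unit disc requires $z^3=z^5=1$, hence $z=1$. The mean gap is four half-steps, so $R(z)-1/(4(1-z))$ is analytic on a larger disc. Thus $r_j-1/4$ decays exponentially, and
$$\sum_{s\ge0}(r_{2s}-r_{2s+1})=R(-1)-\frac18=\frac38 .$$

By the ergodic theorem, the shell sums of the weights of the first $n$ points converge almost surely, for every $s$, to
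$$g_0=1,\qquad g_s=2(r_{2s}-r_{2s+1})\quad(s\ge1).$$
Let $D$ be a realization with this property. Since $r_0-r_1=1$, we have $\sum_sg_s=2\cdot\frac38-1=-\frac14$.

A kernel that is PSD on $D$ has $\sum_s\omega(s)g_s\ge0$. Subtracting gives the stated inequality. Such a kernel also has $|\omega(s)|\le1$ on every shell that occurs in $D$. Dominated convergence then rules out consistency. ∎

### Two lemmas for $K$-shells

Put $n_t=2Kt+1$ and
$$\chi_n(\theta)=\sum_{|k|\le n}e^{ik\theta}=\frac{\sin((n+\frac12)\theta)}{\sin(\theta/2)} .$$
These functions are orthonormal under $\sigma(d\theta)=(2/\pi)\sin^2(\theta/2)\,d\theta$ on $[0,\pi]$. They satisfy $\chi_i\chi_n=\sum_{j=|i-n|}^{i+n}\chi_j$.

For $x,y\in(0,\pi/2]$, direct integration gives
$$\chi_n(2x)\chi_n(2y)=(2n+1)\int_{|x-y|}^{x+y}\chi_n(2u)\,\frac{\sin u}{2\sin x\sin y}\,du .$$
Hence, for all $\theta,\theta'$, there is a probability measure $\nu_{\theta,\theta'}$ such that
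$$\chi_n(\theta)\chi_n(\theta')=(2n+1)\int\chi_n\,d\nu_{\theta,\theta'}\quad\text{for all }n.\tag{A.1}$$
It is a point mass if either argument is zero.

For a finitely supported sequence $\omega$, set
$$a_t=\omega(t)-\omega(t+1),\qquad c_t=n_t^{d-1}a_t,\qquad P=\sum_tc_t\chi_{Kt},\qquad F(z)=\sum_tc_tz^t.$$

**Lemma A.1.** *The sequence $\omega$ is PSD on $\mathbb Z^d$ if and only if $P\ge0$.*

*Proof.* The weight at lag $x$ is $\sum_ta_t1\{\|x\|_\infty\le Kt\}$. It is PSD exactly when its Fourier transform $\sum_ta_t\prod_{l=1}^d\chi_{Kt}(\theta_l)$ is nonnegative. At $(\theta,0,\dots,0)$ this transform equals $P(\theta)$. By $d-1$ applications of (A.1), each of its other values is an average of values of $P$. ∎

**Lemma A.2.** *A PSD kernel has $a_0>0$ and $|F(z)|\le a_0F_*(|z|)$ for $|z|<1$. Moreover, $\sum_tc_t^*r^t\chi_{Kt}\ge0$ for every $0<r<1$.*

*Proof.* Since $P$ is nonnegative and not identically zero, $a_0=\int P\,d\sigma>0$.

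Let $U$ be the open upper half of the unit disc, and put $f(w)=wF(w^{2K})$. This polynomial is real on the real axis, and
$$\operatorname{Im}f(e^{i\theta/2})=P(\theta)\sin(\theta/2)\ge0,\qquad0\le\theta\le2\pi .$$
The minimum principle gives $\operatorname{Im}f>0$ on $U$.

Let $\zeta=e^{i\pi/K}$ and $S=\{w:\ 0<|w|<1,\ 0<\arg w<\pi/K\}$. We have $f(\zeta w)=\zeta f(w)$. For $w\in S$, both $w$ and $\zeta^{K-1}w$ lie in $U$. Thus both $f(w)$ and $\zeta^{K-1}f(w)$ have positive imaginary part, which forces $0<\arg f(w)<\pi/K$.

The polynomial $H(u)=uF(u^2)^K=\sum_th_tu^{2t+1}$ satisfies $H(w^K)=f(w)^K$. It therefore has positive imaginary part on $U$. Since
$$h_t=\frac2\pi\int_0^\pi\operatorname{Im}H(e^{ix})\sin((2t+1)x)\,dx$$
and $|\sin nx|\le n\sin x$ on $[0,\pi]$, we obtain $|h_t|\le(2t+1)h_0=(2t+1)a_0^K$. Consequently,
$$|F(z)|^K\le a_0^K\sum_t(2t+1)|z|^t=a_0^KF_*(|z|)^K .$$

For the last claim, put $f_*(w)=wF_*(w^{2K})$. With $u=w^K$,
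$$f_*(w)^K=\frac12\left(\frac1{u+u^{-1}-2}+\frac1{u+u^{-1}+2}\right).$$
This has positive imaginary part for $w\in S$, because $\operatorname{Im}(u+u^{-1})<0$ on $U$. The connected set $f_*(S)$ therefore avoids all rays at multiples of the angle $\pi/K$. Since $f_*(w)\sim w$ at zero, it lies in the sector $0<\arg<\pi/K$. Rotation by powers of $\zeta$ and continuity give $\operatorname{Im}f_*\ge0$ on $U$. Evaluating at $w=r^{1/(2K)}e^{i\theta/2}$ proves the claim. ∎

### Proof of Theorem 3.2

*Step 1: the coefficients.* The series $\log F_*(z)=K^{-1}\sum_{j\ge1}(2+(-1)^{j+1})z^j/j$ has positive coefficients, so $c_t^*>0$. Darboux's method, applied to $(1+z)^{1/K}(1-z)^{-2/K}$, gives $c_t^*\sim2^{1/K}t^{2/K-1}/\Gamma(2/K)$, where $\Gamma(\cdot)$ is the gamma function. Hence
$$\lambda_t\sim A\,t^{-1-\delta},\qquad A=\frac{2^{1/K}(2K)^{1-d}}{\Gamma(2/K)} .\tag{A.2}$$
The constant $A$ is $1/(2\sqrt2)$ for $(d,K)=(2,2)$ and $1/2$ for $(d,K)=(3,1)$.

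*Step 2: lower bounds on the bias.* Let $\omega$ be a PSD kernel with bandwidth $b$, and put $x_b=b/(b+1)$. The polynomial $F$ has degree at most $b$. The maximum principle, applied to $z^bF(1/z)$, and Lemma A.2 give
$$\max_{|z|\le1}|F(z)|\le x_b^{-b}\max_{|z|=x_b}|F(z)|\le e\,a_0F_*(x_b).$$

Let $Y$ have density $y^{d-2}e^{-y}/(d-2)!$ on $(0,\infty)$, with $Y=0$ if $d=1$. Then $Ee^{-2KtY}=n_t^{1-d}$, so $1=\sum_ta_t=EF(e^{-2KY})$. Since $a_0=1-\omega(1)$,
$$\frac1{1-\omega(1)}\le E\min\big\{F_*(e^{-2KY}),\ eF_*(x_b)\big\}.\tag{A.3}$$

Now $F_*(x_b)\asymp b^{2/K}$, and $F_*(e^{-2Ky})\sim2^{1/K}(2Ky)^{-2/K}$ as $y\downarrow0$. Splitting the expectation at $Y=1/b$ bounds the right side of (A.3) as follows.

* If $\delta<0$, it is $O(b^{-\delta})$.
* If $\delta=0$, it is at most $(A+o(1))\log b$, because $\Gamma(2/K)=(d-2)!$.
* If $\delta>0$, it is at most $EF_*(e^{-2KY})=\sum_t\lambda_t<\infty$. Substituting $y=KY$ gives the integral in (iii).

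*Step 3: kernels attaining the bounds.* Let $J=\lfloor Kb/2\rfloor$ and $S_J=\sum_{j=0}^J(2j+1)^2=(J+1)(2J+1)(2J+3)/3$. Define
$$Q=\frac1{S_J}\Big(\sum_{j=0}^J(2j+1)\chi_j\Big)^2,$$
$$k_n=\frac{\int Q\chi_n\,d\sigma}{2n+1}=\frac{1}{(2n+1)S_J}\sum_{\substack{0\le i,j\le J\\|i-n|\le j\le i+n}}(2i+1)(2j+1).$$
Then $k_0=1$, $k_n\ge0$, and $k_n=0$ for $n>2J$.

The identity $\sum_{j=|i-n|}^{i+n}(2j+1)=(2i+1)(2n+1)$ shows that $k_n\le1$. Keeping only the terms with $i\le J-n$ shows that
$$1-k_n\le\frac{n(2J+1)^2}{S_J}\le\frac{3n}{J+1}.$$
In particular, $k_{Kt}\ge1-6t/b$.

Integrate the nonnegative series of Lemma A.2 against $\nu_{\theta,\theta'}$, and then against $Q(\theta')\sigma(d\theta')$. By (A.1), the result is the finite sum $\sum_{t\le b}c_t^*r^tk_{Kt}\chi_{Kt}(\theta)$, which is therefore nonnegative. Let $r\uparrow1$. By Lemma A.1, the kernel
$$\omega_b(s)=\frac1{Z_b}\sum_{t=s}^b\lambda_tk_{Kt},\qquad Z_b=\sum_{t=0}^b\lambda_tk_{Kt},\tag{A.4}$$
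is PSD. It has $1-\omega_b(1)=1/Z_b$.

By (A.2) and the bounds on $k_{Kt}$, we have $Z_b\asymp b^{-\delta}$, $Z_b\sim A\log b$ and $Z_b\to\Lambda_{d,K}$ in the three cases. These match Step 2. In the first two cases $0\le1-\omega_b(s)\le Z_b^{-1}\sum_{t<s}\lambda_t\to0$, so the kernels are consistent. In the third case, Step 2 rules out consistency.

*Step 4: the decay bound.* Suppose $\delta>0$, and let $B_T=\sum_{t\le T}c_t$. This is the coefficient of $z^T$ in $F(z)/(1-z)$. Apply Cauchy's formula on the circle of radius $1-1/(T+2)$. Lemma A.2 and $a_0\le2$ give
$$|B_T|\le C(T+1)^{2/K}\log(T+2).$$
Summation by parts yields
$$\omega(s)=\sum_{t\ge s}c_tn_t^{1-d}=-B_{s-1}n_s^{1-d}+\sum_{t\ge s}B_t\big(n_t^{1-d}-n_{t+1}^{1-d}\big).$$
The differences in the last sum are $O(t^{-d})$, which proves (2). ∎

### Proof of Lemma 4.1

Let $X_i=\mu_i+\xi_i$ be any uniformly bounded variables with a fixed range of dependence, where $E\xi_i=0$. Since locations are separated, each shell $s\le b$ around a unit contains at most $Cb^{d-1}$ units.

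The part of $N\Gamma_s(X)$ that is linear in $\xi$ has coefficients of order $b^{d-1}$. Its variance is thus at most $CNb^{2d-2}$.

In the quadratic part, $\mathrm{Cov}(\xi_i\xi_j,\xi_k\xi_l)$ vanishes unless both $k$ and $l$ lie within twice the dependence range of $\{i,j\}$. Its variance is thus at most $CNb^{d-1}$. Summing standard deviations over shells gives
$$E\sum_{s=0}^b\big|\Gamma_s(X)-E\Gamma_s(X)\big|\le\frac{Cb^d}{\sqrt N}.\tag{A.5}$$

Apply this to $X=\psi$. There are $O(Nb^d)$ pairs in these shells, so replacing $\psi$ by $\hat\psi$ changes the shell sums by a total of $O_p(b^d/\sqrt N)=o_p(1)$. ∎

### Proof of Theorem 4.2

Write $b=b_M$. Steps 1–3 work with $K$-shells on $\mathbb Z^d$. In case (a), take $K=3$ and $p=4^{-d4^d}$. In case (b), take $p=1$. In both cases $(d-1)K>2$ and $d\ge2$.

*Step 1: the noise.* Fix an integer $m$. Attach independent fair signs to the sites of $\mathbb Z^d$. Let $e_i$ be $m^{-1/2}$ times the sum of the $m$ consecutive signs that start at $i$ and run along the first axis. Let the $W_i$ be independent Bernoulli$(1/2)$ variables, independent of the signs, and put $u_i=2W_ie_i$.

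Then $Eu_i=0$ and $\mathrm{Var}(u_i)=2$. The covariance at lag $k\ne0$ along the first axis is $(1-|k|/m)_+$, and all other covariances vanish. Set
$$E_t=\sum_{\|x\|_\infty\le Kt}\mathrm{Cov}(u_0,u_x),\qquad v=3+2\sum_{k=1}^m\bar\omega(\lceil k/K\rceil),$$
where $\bar\omega(s)$ is the right side of (2). Also set
$$V=2+p\sum_{|k|>3}(1-|k|/m)_+\ \text{ in case (a)},\qquad V=m+1\ \text{ in case (b)}.$$
Since $\bar\omega(s)\to0$, we have $v=o(m)$, whereas $V\ge p(m-7)$. Fix $m$ so that $v<\varepsilon V$. Constants below may depend on $m$.

*Step 2: a pattern that cancels the noise.* Let $y_t=v-E_t$ for $0\le t\le b+1$. I claim that $y$ lies in the convex cone generated by the vectors
$$\big(n_t^{d-1}\chi_{Kt}(\theta)\big)_{t=0}^{b+1},\qquad\theta\in[0,\pi].$$
This cone is closed, because the generators form a compact set and have first coordinate one.

If the claim fails, separation gives a vector $a$ with $\sum_ta_tn_t^{d-1}\chi_{Kt}\ge0$ and $\sum_ta_ty_t<0$. By Lemma A.1, $\omega(s)=\sum_{t\ge s}a_t$ is PSD. It is not zero, so we may normalize $\omega(0)=1$. Then (2) gives
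$$\sum_ta_ty_t=v-2-2\sum_{k=1}^m\omega(\lceil k/K\rceil)(1-k/m)\ge1,$$
a contradiction.

By Carathéodory's theorem, $y/(v-2)$ is a convex combination of at most $b+2$ generators. Split each generator of weight $\kappa$ into $\lceil\kappa(b+2)\rceil$ equal copies. This produces $R$ copies, with $b+2\le R\le2(b+2)$, each of weight at most $1/(b+2)$. Hence there are frequencies $\theta_r$ and amplitudes with $A_r^2\le2(v-2)$ such that $\phi(k)=R^{-1}\sum_{r=1}^RA_r^2\cos(k\theta_r)$ satisfies
$$n_t^{d-1}\sum_{|k|\le Kt}\phi(k)=y_t,\qquad0\le t\le b+1.\tag{A.6}$$

*Step 3: bounded covariates with this pattern.* Put
$$T=(N_M/b^{2d})^{1/d}\to\infty,\qquad\ell=\lceil Tb\rceil,\qquad L=\Big\lceil\frac{N_M}{4pR\ell^{d-1}}\Big\rceil\asymp Tb^d .$$
Take $4R$ translates of the box $\{1,\dots,L\}\times\{1,\dots,\ell\}^{d-1}$, more than $K(b+2)+m$ apart. Their union has $N^\circ$ sites, with $pN^\circ/N_M\to1$.

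Index the boxes by $(r,j)$, with $1\le r\le R$ and $0\le j\le3$. At a site of box $(r,j)$ whose first coordinate within the box is $k$, set
$$z_i=\sqrt2\,A_r\,w(k)\cos(k\theta_r+j\pi/2),\qquad w(k)=\sqrt2\sin(\pi k/L).$$
The $z_i$ are uniformly bounded, sum to zero, and have mean square $v-2\ge1$.

Extend $w$ by zero and let $\alpha(k)=L^{-1}\sum_nw(n)w(n+k)$. Then
$$0\le1-\alpha(k)=\frac1{2L}\sum_n\big(w(n+k)-w(n)\big)^2\le\frac{2\pi^2k^2}{L^2}.$$
Averaging over the four phases gives, for $\|x\|_\infty\le K(b+1)$ and large $M$,
$$\frac1{N^\circ}\sum_iz_iz_{i+x}=\phi(x_1)\,\alpha(x_1)\prod_{l=2}^d\Big(1-\frac{|x_l|}{\ell}\Big).$$

Replacing $\alpha$ by one changes these numbers by a total of $O(b^{d+2}/L^2)$, which is $o(1)$ because $d\ge2$. After this replacement, (A.6) shows that their sum over $\|x\|_\infty\le Kt$ is
$$y_t\left(1-\frac{Kt(Kt+1)}{\ell(2Kt+1)}\right)^{d-1}.$$
The second factor is monotone in $t$ and equals $1+O(1/T)$ uniformly. The sequence $y$ is bounded and has bounded variation. So the displayed sequence differs from $y$ by a sequence of total variation $o(1)$.

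The expected shell sums of $u$ differ from the increments of $E_t$ by a total of $O(1/L)$. Put $\psi_i^\circ=z_i+u_i$. Since $y_t+E_t=v$ for every $t$,
$$E\Gamma_0(\psi^\circ)=v,\qquad\sum_{s=1}^{b+1}\big|E\Gamma_s(\psi^\circ)\big|\to0 .\tag{A.7}$$

In case (b), let $D_M$ be the union of the boxes. Then (A.5) and (A.7) prove (iii) with $\psi^\circ$ in place of $\hat\psi$. Also, $N^{-1}\mathrm{Var}(\sum_iu_i)\to V$.

*Step 4: integer shells.* In case (a), give each site of $\mathbb Z^d$ an independent label, uniform on $\{0,1,2,3\}^d$. Let $I_i=1$ if the label at $i+x$ equals $x$ for every $x\in\{0,1,2,3\}^d$, and $I_i=0$ otherwise. The field $I$ has finite range and $EI_i=p$. Moreover, $I_iI_j=0$ if $0<\rho(i,j)\le3$, and $EI_iI_j=p^2$ if $\rho(i,j)>3$.

On the union of the boxes, $E\Gamma_s(I\psi^\circ)$ therefore equals $pv$ for $s=0$, zero for $s=1$, and $p^2E\Gamma_s(\psi^\circ)$ for $s\ge2$. By (A.5) and (A.7),
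$$E\Big[\,|\Gamma_0(I\psi^\circ)-pv|+\sum_{s=1}^{b+1}|\Gamma_s(I\psi^\circ)|\,\Big]\to0 .\tag{A.8}$$

By finite-range dependence, the three sums
$$\sum_iI_i,\qquad\sum_iI_iz_i^2,\qquad\sum_{i,j}I_iI_j\mathrm{Cov}(u_i,u_j),$$
divided by $pN^\circ$, converge in mean square to $1$, $v-2$ and $V$. Also, $E(\sum_iI_iz_i)^2\le CN^\circ$. By Markov's inequality we can fix labels, for each $M$, so that these three limits hold, $\sum_iI_iz_i=O(\sqrt{N^\circ})$, and (A.8) holds conditionally on the labels.

Keep the sites with $I_i=1$, and place site $i$ at the location $hi$, where $h=(b+1)/(3b+4)$. This defines $D_M$. Its minimum distance is at least $4h\ge8/7$.

For integers $n\ge0$ and $1\le t\le b+1$, we have $hn<t$ exactly when $n\le3t$. Integer shell $s$ of $D_M$ is thus lattice shell $s+1$ for $1\le s\le b$, and integer shell zero is the diagonal. So (A.8) proves (iii) with $\psi^\circ$ in place of $\hat\psi$.

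*Step 5: the DID model.* In both cases let $Y_{i1}=0$ and $Y_{i2}=W_i(z_i+e_i)$, and take a constant exposure mapping. Overlap, no anticipation and parallel trends hold. The direct effect is $\tau=\bar z=O(N^{-1/2})$.

Model the propensity score by a constant $\eta$, and the mean of $\Delta Y_i=Y_{i2}-Y_{i1}$ by $\gamma W_iz_i$. Both models are correct, with $\eta=1/2$ and $\gamma=1$. The moment vector for $(\eta,\gamma,\tau)$ is
$$q_i=\Big(W_i-\eta,\ \ W_iz_i(\Delta Y_i-\gamma z_i),\ \ \frac{W_i(\Delta Y_i-\gamma z_i)}{\eta}-\frac{(1-W_i)\Delta Y_i}{1-\eta}+\gamma z_i-\tau\Big)' .$$
Its last entry is Xu's doubly robust moment, which equals $\psi_i^\circ-\bar z$ at the truth.

Take a compact parameter box around $(1/2,1,0)$ with $1/4\le\eta\le3/4$. On this box $q_i$ is smooth with bounded derivatives, and its average expectation has a unique, well-separated zero. The average expected Jacobian at the truth is $-\mathrm{diag}(1,\overline{z^2}/2,1)$.

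For $c\in\mathbb R^3$, conditioning on $e$ gives, at the truth,
$$\frac1N\mathrm{Var}\Big(\sum_ic'q_i\Big)\ge\frac1{4N}\sum_i\big[c_1^2+(c_2z_i+2c_3)^2\big].$$
This form is uniformly positive definite for large $M$, since $\bar z\to0$ and $\overline{z^2}\to v-2$. These facts give Xu's Assumption A.1. Her Assumptions 5–7 hold because there are no spillovers and dependence has a fixed range. Assumption 8 holds with $r_M=\log N$. This proves (i).

A Taylor expansion now shows that the parameter estimates and the sample Jacobian have errors $O_p(N^{-1/2})$, and that
$$\sqrt N(\hat\tau-\tau)=\frac1{\sqrt N}\sum_iu_i+o_p(1),\qquad\max_i|\hat\psi_i-\psi_i^\circ|=O_p(N^{-1/2}).$$
A sum of $N$ bounded variables with a bounded-degree dependency graph and variance of order $N$ is asymptotically normal (Baldi and Rinott, 1989). This gives (ii). As in Lemma 4.1, replacing $\psi^\circ$ by $\hat\psi$ changes the shell sums by a total of $o_p(1)$, which gives (iii).

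Finally,
$$|\hat V-v|\le|\Gamma_0(\hat\psi)-v|+\max_s|\omega(s)|\sum_{s=1}^b|\Gamma_s(\hat\psi)|\overset{p}{\to}0 ,$$
so the coverage tends to $2\Phi(1.96\sqrt{v/V})-1$. ∎

## Appendix B: Euclidean Distance

A bound on the effective range of PSD kernels also holds for Euclidean shells.

**Proposition B.1.** *There is a constant $C$ with the following property. If $\omega$ is a kernel and $\omega(\lfloor\|x-y\|_2\rfloor)$ is PSD on every finite $3/2$-separated subset of $\mathbb R^2$, then*
$$\sum_{s\ge1}\omega(s)\,s^{-1/2}e^{-s/m}\le C\quad\text{for all }m\ge1 .$$

The coefficients of $\omega(s)$ sum to order $\sqrt m$, and $|\omega|\le1$. So no sequence of such kernels has $\liminf_M\omega_M(s)\ge c>0$ for all $s$.

*Proof.* Following Matérn (1960), take a unit-rate Poisson process and delete every point that has another point within distance $3/2$. The result has intensity $\kappa>0$. Its pair correlation $g$ is bounded and equals one beyond distance 3.

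Let $\phi$ be a continuous positive definite function with $\phi(0)=1$. By the Schur product theorem, $\omega(\lfloor\|x-y\|_2\rfloor)\phi(x-y)$ is PSD on the process. Sum it over pairs in a growing square, take expectations and divide by the area. This gives
$$\kappa+\kappa^2\int\omega(\lfloor\|x\|_2\rfloor)\phi(x)g(x)\,dx\ge0 .$$
Since $|\omega|\le1$ and $|\phi|\le1$, it follows that
$$\int\omega(\lfloor\|x\|_2\rfloor)\phi(x)\,dx\ge-C.\tag{B.1}$$

With $r=\|x\|_2$, take $\phi(x)=J_0(2\pi r)h(r)$, where $J_0$ is the Bessel function and $h(r)=\int_0^1e^{-u^2r/m}\,du$. Both factors are positive definite on $\mathbb R^2$. Put $f(r)=\sqrt r\,h(r)$, so that $f'(r)=e^{-r/m}/(2\sqrt r)$. The large-argument expansion of $J_0$ gives, uniformly in $m$ and $r\ge1$,
$$2\pi rJ_0(2\pi r)h(r)=2f(r)\cos\Big(2\pi r-\frac\pi4\Big)+\frac{h(r)}{8\pi\sqrt r}\sin\Big(2\pi r-\frac\pi4\Big)+O(r^{-3/2}).$$

Integrate over $[s,s+1]$, treating the first term by parts. The sine has mean zero on this interval, and $f'$ and $h/\sqrt r$ are decreasing. The integral is therefore $-f'(s)/(\pi\sqrt2)$, up to an error bounded by a constant times
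$$\big[f'(s)-f'(s+1)\big]+\Big[\frac{h(s)}{\sqrt s}-\frac{h(s+1)}{\sqrt{s+1}}\Big]+s^{-3/2}.$$
The sum of these errors over $s\ge1$ is bounded uniformly in $m$, and so is the contribution of $r<1$. Substituting into (B.1) proves the claim. ∎

## Appendix C: Practical Guide

1. On a grid with $K$-shells and $(d-1)K\le2$, the kernel (A.4) is PSD and consistent. In the critical cases, the omitted fraction of any PSD kernel falls at best logarithmically.
2. If coordinates are observed, use product weights $\prod_l(1-|i_l-j_l|/b)_+$ as in Conley (1999). They are PSD for every set of locations and tend to one.
3. In the plane, the weights $(1-\rho(i,j)/b)_+^3$ are PSD if distances are not rounded. This follows by rotation from the positive definiteness of $(1-\|x\|_1)_+^{3}$ on $\mathbb R^2$ (Berens and Xu, 1997).
4. If only shell indices or path distances are observed, use weights that depend on the whole distance matrix. Examples are the construction of Kojevnikov (2021) and the eigenvalue corrections of Gao and Ding (2025) and Yap (2026), under the conditions given in those papers.
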